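# Feedback Modeling of Low Rank Time Series by Row Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**—A theorem of Cao, Lindquist and Picci represents a discrete-time stationary vector process with a rational spectral density of deficient rank $m$ as an internally stable feedback loop, in which any $m$ components forming a full-rank process determine the others without noise. In this paper we give a short, self-contained proof. We row-reduce the spectral density by polynomial division. The rows that vanish give the deterministic channel. The remaining rows, after a small perturbation, give a proper stabilizing feedback and a stationary input of full rank. No Wiener filter, spectral factor, state-space realization or stabilization theorem is used. The deterministic channel is unique but need not be proper. When it is proper, the feedback can be chosen strictly proper.

**Index Terms**—rank-deficient processes, feedback models, internal stability, polynomial matrices

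## I. Introduction

This paper is concerned with stationary vector processes whose spectral density is singular. Such processes arise as latent parts of dynamic factor models [1], [2] and in networks with fewer noise sources than nodes [3]. Their components satisfy exact dynamical relations [1], [4], which have been used for identification [5], [6], spectral factorization [7] and estimation of network topology [8].

Let $\{\zeta(t),\,t\in\mathbb Z\}$ be a real, zero-mean, $p$-dimensional stationary process with a rational spectral density $\Phi$ of rank $m$, where $0<m<p$. Choose any $m$ components forming a process $u$ of full rank, and write

$$
\zeta=\begin{bmatrix}u\\ y\end{bmatrix},\qquad
\Phi=\begin{bmatrix}\Phi_u&\Phi_{uy}\\ \Phi_{yu}&\Phi_y\end{bmatrix},\qquad \det\Phi_u\not\equiv0. \tag{1}
$$

The main theorem of Cao, Lindquist and Picci [9, Theorem 2] states that $\zeta$ has an internally stable feedback model

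$$
y=F(z)u,\qquad u=H(z)y+r, \tag{2}
$$

where $z$ is the forward shift, $r$ is stationary of full rank $m$, and $F$ is uniquely given by

$$
F=\Phi_{yu}\Phi_u^{-1}. \tag{3}
$$

The proof in [9], like those in [5], [6], starts from general feedback models in the tradition of [10]. Two Wiener filters produce a loop with two noise inputs, and a spectral factor is used to make the inputs uncorrelated. Closed-loop spectral identities and a left kernel of $\Phi$ then show that one input vanishes and that (3) holds. Internal stability is inferred from stationarity, which alone is not enough (Example 2 below), and the construction of $H$ is referred to robust control. That route can be completed by the theory of stabilizing controllers [11], [12], which requires a coprime factorization of $F$ and a Bézout identity. One must then still make sure that $r$ has finite variance (Example 3).

We shall instead obtain both channels, and the stability of the loop, from one row reduction of $\Phi$. The tools are classical. The reduction is the one behind the Hermite form [13], and unimodular transformations of singular spectral densities are used in spectral factorization [14]. Reading $F$ from the left kernel of $\Phi$ is the idea of [1], [4], [9]. Completing the equations of a plant to a unimodular matrix is the deadbeat construction of polynomial and behavioral control [11], [15], and perturbing a controller to make its denominator invertible is a familiar device; cf. [12]. Our contribution is to observe that the matrix which reduces $\Phi$ is already such a completion, so that the intermediate models and factorizations can be dropped.

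The discussion preceding the theorem in [9] takes $F$ to be proper. However, $F$ is forced by (3), and for some partitions it is improper (Example 4), so no proof can supply this property in general. We prove the theorem for every partition (1). We also show that, whenever $F$ is proper, $H$ can be taken strictly proper, so that the loop contains the delay required in [6, Definition 1].

Section II contains the theorem and its proof. In Section III we draw some conclusions about causality and stability of the two channels. Section IV gives examples, and Section V concludes. The row reduction is recalled in the appendix.

## II. Feedback representations

We regard rational matrices as functions of the delay $\lambda=z^{-1}$, with real coefficients. Rank and nonsingularity refer to the field of rational functions unless a point is specified. A rational matrix is *proper* if it has no pole at $\lambda=0$, *strictly proper* if it vanishes there, and *stable* if it has no pole in the closed disc $|\lambda|\le1$. As in [9], the model (2) is *internally stable* if

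$$
R=\begin{bmatrix}I&-H\\ -F&I\end{bmatrix} \tag{4}
$$

is nonsingular and the closed-loop transfer function $T=R^{-1}$ is stable.

From probability we need only the usual rules for linear filters [16]. If $G$ is rational and $G\Phi G^*$ is integrable on the unit circle, where $^*$ denotes conjugate transpose, then $G(z)\zeta$ is a well-defined stationary process, depending linearly on $G$. Two such processes have cross spectral density $G_1\Phi G_2^*$. In particular, $G(z)\zeta$ is defined if $G$ has no poles on the circle, and it is defined and equal to zero if $G\Phi=0$.

From algebra we need only Gaussian elimination with polynomial division.

**Lemma 1:** For any rational matrix $M(\lambda)$ with $p$ rows and rank $m$, there is a $p\times p$ polynomial matrix $U(\lambda)$ with $\det U=\pm1$ such that the last $p-m$ rows of $UM$ are zero.

*Proof:* See the appendix. ∎

**Theorem 1:** Let $\zeta$ be a real, zero-mean, $p$-dimensional stationary process with a rational spectral density of rank $m$, $0<m<p$. Let (1) be any partition in which $u$ is $m$-dimensional and of full rank, and define $F$ by (3). Then there is a proper rational $H$, without poles on the unit circle, such that (2) holds, the model is internally stable, and $r$ is stationary of full rank $m$. Moreover, $F$ is the only rational matrix for which $y=F(z)u$.

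*Proof:* *Step 1: Reduce $\Phi$.* Lemma 1 applied to $\Phi$ gives a polynomial matrix

$$
U=\begin{bmatrix}X&-Y\\ -A&B\end{bmatrix},
$$

with $X$ of size $m\times m$, such that

$$
\begin{bmatrix}-A&B\end{bmatrix}\Phi=0, \tag{5}
$$

$$
\det U(\lambda)\neq0\quad\text{for }|\lambda|\le1. \tag{6}
$$

*Step 2: Perturb $X$.* We may assume in addition that

$$
\det X(\lambda)\ne0\quad\text{for }\lambda=0\text{ and for }|\lambda|=1. \tag{7}
$$

Indeed, replace $X(\lambda)$ by $X(\rho\lambda)+\varepsilon I$ with $\rho,\varepsilon$ real. This does not affect (5). Since the disc is compact, there is a $\delta\in(0,1)$ such that (6) persists whenever $|\varepsilon|<\delta$ and $|\rho-1|<\delta$. Within these bounds, first choose $\varepsilon$ so that $-\varepsilon$ is not an eigenvalue of $X(0)$. The polynomial $g(\lambda)=\det(X(\lambda)+\varepsilon I)$ then has finitely many zeros, none at the origin. Next choose $\rho$ different from their moduli. The new block has determinant $g(\rho\lambda)$, so (7) holds.

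*Step 3: Read off the model.* Set $H=X^{-1}Y$. By (7), $H$ is proper and has no poles on the unit circle, so $r:=u-H(z)y$ is stationary. The first $m$ columns of (5) read $A\Phi_u=B\Phi_{yu}$, that is, $A=BF$. Consequently

$$
U=\begin{bmatrix}X&0\\0&B\end{bmatrix}R. \tag{8}
$$

By (6), $B$ and $R$ are nonsingular, and

$$
T=R^{-1}=U^{-1}\begin{bmatrix}X&0\\0&B\end{bmatrix} \tag{9}
$$

is stable. Cancelling $B$ in (5) yields $\begin{bmatrix}-F&I\end{bmatrix}\Phi=0$, and hence $y=F(z)u$. Thus (2) holds, and

$$
R\Phi R^*=\begin{bmatrix}\Phi_r&0\\0&0\end{bmatrix}.
$$

As $R$ is nonsingular, $\Phi_r$ has the same rank $m$ as $\Phi$. Finally, if $y=\tilde F(z)u$, then $\Phi_{yu}=\tilde F\Phi_u$, so $\tilde F=F$. ∎

**Remark 1:** The converse, which is also part of the proof in [9], is immediate. If $u$ is any $m$-dimensional subvector and $y=G(z)u$ with $G$ rational, then

$$
\Phi=\begin{bmatrix}I\\G\end{bmatrix}\Phi_u\begin{bmatrix}I\\G\end{bmatrix}^*,
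$$

so $u$ has full rank $m$.

**Remark 2:** As in [9], $F$ and $H$ may be unstable. The loop nevertheless generates the process causally, since

$$
\zeta=T(z)\begin{bmatrix}r\\0\end{bmatrix}
$$

with $T$ stable. If the matrix from Lemma 1 already satisfies (7), Step 2 can be skipped, and then (9) shows that $T$ is a polynomial in the delay.

## III. Causality and stability

In this section $U$ is the matrix of Step 1, before the perturbation. Since $\det U=\pm1$, the matrix $L=\begin{bmatrix}-A&B\end{bmatrix}$ has full row rank at every $\lambda\in\mathbb C$.

**Corollary 1:** Under the assumptions of Theorem 1, the poles of $F$ in the $\lambda$-plane are exactly the zeros of $\det B$.

*Proof:* The function $F=B^{-1}A$ is finite wherever $B$ is invertible. Conversely, if $F$ is finite at $\lambda_0$, then $L(\lambda_0)=B(\lambda_0)\begin{bmatrix}-F(\lambda_0)&I\end{bmatrix}$. This matrix has full row rank, so $B(\lambda_0)$ is invertible. ∎

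**Corollary 2:** If $F$ is proper, then $H$ in Theorem 1 can be chosen strictly proper.

*Proof:* By Corollary 1, $B(0)$ is invertible. Before Step 2, add $Y(0)B(0)^{-1}$ times the second block row of $U$ to the first. This preserves (5) and $\det U$, and the new $Y$ vanishes at $\lambda=0$. Step 2 changes only $X$, so $H=X^{-1}Y$ vanishes there too. ∎

Reordering the components of $\zeta$ merely permutes the columns of $L$. Any $p-m$ columns with a determinant that is not identically zero may serve as $B$, for then $y=B^{-1}Au$, and $u$ has full rank by Remark 1. Since $L(0)$ has full row rank, some partition always has a proper $F$. This is the input/output selection of behavioral theory [17]. By Corollary 1, some partition has a stable $F$ if and only if some maximal minor of $L$ has no zeros in $|\lambda|\le1$. A related criterion, in terms of minimum-phase factors, is given in [7, Theorem 3.2].

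## IV. Examples

In all examples $p=2$ and $m=1$, and $w$ is scalar normalized white noise.

### A. Example 1: a single division

The process in [9, Section V-A] has the form $u=(4-14\lambda)e$, $y=(26-27\lambda)e$, with $e$ a scalar stationary process. Up to scaling of the rows, the reduction gives

$$
U=\begin{bmatrix}27&-14\\ -(26-27\lambda)&4-14\lambda\end{bmatrix},\qquad \det U=-256 .
$$

No perturbation is needed, and $H=14/27$, $r=-\tfrac{256}{27}e$. Both entries of the second row have a zero in the unit disc, so neither partition has a stable $F$, as found in [9].

### B. Example 2: stationarity without internal stability

Let $u=(1-2\lambda)w$ and $y=\lambda^2w$, so that $F=\lambda^2/(1-2\lambda)$. Since $u(t)$ is uncorrelated with $y(s)$ for $s\le t$, the causal Wiener filter from $y$ to $u$ is zero. With $H=0$ and $r=u$, the equations (2) hold and all signals are stationary. Yet the unstable function $F$ is an entry of $T$. In contrast, the reduction gives

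$$
U=\begin{bmatrix}1+2\lambda&4\\ -\lambda^2&1-2\lambda\end{bmatrix},\qquad \det U=1,
$$

and the stabilizing feedback $H=-4/(1+2\lambda)$.

### C. Example 3: the role of the unit circle

For $u=(1-\lambda)w$ and $y=\lambda^2w$ we have

$$
U=\begin{bmatrix}1+\lambda&1\\ -\lambda^2&1-\lambda\end{bmatrix},\qquad\det U=1 .
$$

The feedback $-1/(1+\lambda)$ stabilizes the loop, but it would give $r=(1+\lambda)^{-1}w$, which has infinite variance. Taking $\rho=\tfrac12$ and $\varepsilon=0$ in Step 2 changes the determinant to $\tfrac12(2-\lambda+\lambda^2)$, whose zeros have modulus $\sqrt2$. Then

$$
H=-\frac{2}{2+\lambda},\qquad r=\frac{2-\lambda+\lambda^2}{2+\lambda}\,w .
$$

### D. Example 4: an improper forward channel

Let $u(t)=w(t-1)$ and $y(t)=w(t)$, so that $F(z)=z$. Here

$$
U=\begin{bmatrix}0&1\\-1&\lambda\end{bmatrix}
$$

has $X=0$. Taking $\varepsilon=\tfrac12$ gives $H=-2$ and $r(t)=2w(t)+w(t-1)$, and

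$$
T=\frac1{2+\lambda}\begin{bmatrix}\lambda&-2\lambda\\ 1&\lambda\end{bmatrix}
$$

is stable.

## V. Conclusion

For a process with a rank-deficient rational spectral density, the feedback representation of [9] follows from one row reduction and a perturbation of one block. The lower rows of the reducing matrix give $F$, the upper rows give $H$, and the identity (8) proves internal stability. The construction does not bound the sensitivity of the loop. For that purpose the interpolation methods of [9] remain relevant.

## Appendix: Proof of Lemma 1

After multiplying by a common denominator, we may assume that $M$ is polynomial. We shall interchange rows and subtract polynomial multiples of one row from another. Each operation is a left multiplication by a polynomial matrix of determinant $\pm1$, and $U$ will be their product.

Consider the first nonzero column. As long as it has two nonzero entries $a$ and $b$ with $\deg a\ge\deg b$, use a row subtraction to replace $a$ by its remainder modulo $b$. Each step annihilates an entry of the column or lowers its degree, so eventually only one nonzero entry is left. Move its row to the top, and repeat with the rows below. The result is in echelon form. Its nonzero rows come first and are linearly independent, so there are exactly $m$ of them. ∎

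## References

[1] M. Deistler, "Singular ARMA systems: A structure theory," *Numerical Algebra, Control and Optimization*, vol. 9, no. 3, pp. 383–391, 2019.

[2] M. Lippi, M. Deistler and B. D. O. Anderson, "High-dimensional dynamic factor models: A selective survey and lines of future research," arXiv:2202.07745, 2022.

[3] H. H. M. Weerts, P. M. J. Van den Hof and A. G. Dankers, "Prediction error identification of linear dynamic networks with rank-reduced noise," arXiv:1711.06369, 2017.

[4] T. T. Georgiou and A. Lindquist, "Dynamic relations in sampled processes," *IEEE Control Systems Letters*, vol. 3, no. 1, pp. 144–149, 2019.

[5] G. Picci, W. Cao and A. Lindquist, "Modeling and identification of low rank vector processes," arXiv:2012.05004, 2020.

[6] W. Cao, G. Picci and A. Lindquist, "Identification of low rank vector processes," *Automatica*, vol. 151, 110938, 2023.

[7] W. Cao and A. Lindquist, "Spectral factorization of rank-deficient rational densities," arXiv:2212.06990, 2022.

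[8] W. Cao and A. Li, "Modeling and topology estimation of low rank dynamical networks," arXiv:2511.06674, 2025.

[9] W. Cao, A. Lindquist and G. Picci, "Modeling of low rank time series," *IEEE Trans. Automatic Control*, vol. 68, no. 12, pp. 7270–7285, 2023. We refer to the version arXiv:2109.11814.

[10] M. Gevers and B. D. O. Anderson, "Representations of jointly stationary stochastic feedback processes," *Int. J. Control*, vol. 33, no. 5, pp. 777–809, 1981.

[11] V. Kučera, *Discrete Linear Control: The Polynomial Equation Approach*. Wiley, 1979.

[12] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[13] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[14] D. C. Youla, "On the factorization of rational matrices," *IRE Trans. Information Theory*, vol. 7, no. 3, pp. 172–189, 1961.

[15] J. C. Willems and Y. Yamamoto, "Parametrization of the set of regular and superregular stabilizing controllers," in *Proc. IEEE Conf. Decision and Control*, 2007.

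[16] A. Lindquist and G. Picci, *Linear Stochastic Systems: A Geometric Approach to Modeling, Estimation and Identification*. Springer, 2015.

[17] J. C. Willems, "Paradigms and puzzles in the theory of dynamical systems," *IEEE Trans. Automatic Control*, vol. 36, no. 3, pp. 259–294, 1991.
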